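# Free Key Rates in Pre-Generated Pairwise Key Agreement over a Group Multiple Access Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three users want pairwise keys over a generalized multiple access channel, each key being hidden from the third user. We ask how large one key can be while another is held at its largest possible rate. We study this *free rate* for pre-generated keys, where the inputs do not depend on past outputs. The channel multiplies the two inputs in a finite group $G$ and delivers the product through symmetric errors and erasures, with User 1 having the weakest receiver.

Suppose that the Sylow subgroups of $G$ are abelian. Then the free rate between the two transmitters is the capacity of the weakest link with its input alphabet cut down to the largest abelian *subgroup* of $G$. For erasure noise and receivers that improve strictly from User 1 to User 3, the free rate between Users 2 and 3 is proportional to the logarithm of the order of the largest abelian *quotient*. For arbitrary finite groups these expressions are lower bounds, and replacing "abelian" by "nilpotent" gives upper bounds. The converses assume no structure in the codes. In the binary example of Salimi et al., the first free rate is $1-h(p_1)$, whereas their inner bound gives zero.

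## I. Introduction

A shared noisy medium can supply several secret keys at once. The same transmissions must then serve different pairs of users, and a signal that protects one key may interfere with another.

Information-theoretic key agreement goes back to [2], [3]. Salimi, Bloch, Gabry, Skoglund and Papadimitratos [1] introduced the model considered here, which combines the multiple access channel (MAC) with confidential messages [4] and the two-way wiretap channel [5]. Users 1 and 2 transmit, all three users listen, and there is no public channel. In the binary examples of [1], the inner bound for pre-generated keys gives up all of the key between Users 1 and 2 in order to maximize the key between Users 2 and 3. The outer bound shows no conflict between these keys at all.

In this paper we ask how much of each key is available at no cost to the other, and whether it matters that the channel *adds* its inputs. We therefore replace addition by the law of an arbitrary finite group. Under the noise assumptions stated below, this leaves the largest rate of each of the two keys unchanged, but it changes their free rates.

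Specifically, Theorem 1 bounds the free rate between Users 1 and 2 in terms of the abelian and nilpotent subgroups of $G$. Theorem 2, for erasure noise, bounds the free rate between Users 2 and 3 in terms of its abelian and nilpotent quotients. Both are exact when the Sylow subgroups are abelian. We also find the whole tradeoff between these two keys when $G$ is abelian and User 3 has the best receiver. We do not determine the rest of the tradeoff in general, or the free rates of groups for which our bounds differ. All converses concern pre-generated keys, and Remark 2 shows that feedback can break the first one.

Our achievability scheme applies known ideas: algebraic codes that align under addition [6], [7], masking by a uniform codeword [8], and random abelian group codes [9]. The converses are the main contribution. Limitations of non-abelian codes are known when the code is assumed to be a subgroup [10], [11]. Heidari, Shirani and Pradhan [12] showed, for a particular MAC with feedback, that optimal codes must be nearly closed under addition. We start from arbitrary stochastic encoders and derive the exact rate that non-commutativity permits.

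The proofs use Tao's non-commutative Balog–Szemerédi–Gowers theorem [13] and the iteration behind its asymmetric versions [14], [15]. They also use approximate forms of a commutator argument for subdirect products [16]. A related link between nilpotence and approximate subgroups of algebraic groups appears in [17].

Section II describes the model. Sections III and IV treat the two free rates and give examples. The proofs are in the appendices.

## II. Pairwise Key Agreement Model

Let $G$ be a finite group of order $q\ge2$, and fix $\sigma\in[0,1]$. The memoryless channel $W_\rho$ acts on $G\cup\{?\}$ and keeps its input with probability $\rho$. Otherwise it outputs an independent symbol, which is uniform on $G$ with probability $\sigma$ and is the erasure $?$ with probability $1-\sigma$. Thus $W_\rho W_{\rho'}=W_{\rho\rho'}$, and $W_\rho$ commutes with all permutations of $G$.

Users 1 and 2 send $X_1,X_2\in G$, and User $j\in\{1,2,3\}$ receives
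$$Y_j=W_jS,\qquad S=X_1X_2,\qquad W_j=W_{\rho_j}.$$
The three noises may be correlated.

Let $C_k(\rho)$ be the capacity of $W_\rho$ when only $k$ input symbols are allowed. By symmetry and concavity, it is attained by the uniform law on any $k$ symbols. Put $c_j=C_q(\rho_j)$. Logarithms are binary unless stated otherwise. Two cases are of particular interest.

- For erasures ($\sigma=0$), $C_k(\rho)=\rho\log k$.
- For $G=\mathbb Z_2$ and $\sigma=1$, we have the channel of [1, Example 2], with $\rho_j=1-2p_j$ and $c_j=1-h(p_j)$.

A pre-generated code of length $n$ consists of the following.

- Independent variables $V_1$ and $V_2$, held by Users 1 and 2. Here $V_1$ comprises independent uniform keys $K_{12},K_{13}$ and private randomness, and $V_2$ comprises $K_{21},K_{23}$ and private randomness.
- Inputs $A=X_1^n$ and $B=X_2^n$, which are functions of $V_1$ and $V_2$, respectively.
- Decoders for $K_{21}$ from $(V_1,Y_1^n)$, for $K_{12}$ from $(V_2,Y_2^n)$, and for $(K_{13},K_{23})$ from $Y_3^n$.

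**Definition 1.** A triple $(R_{12},R_{13},R_{23})$ is achievable if there are codes in which the rates of $(K_{12},K_{21})$, $K_{13}$ and $K_{23}$ tend to these values, while the error probabilities and
$$I(K_{12},K_{21};Y_3^n),\qquad I(K_{13};B,Y_2^n),\qquad I(K_{23};A,Y_1^n)$$
tend to zero. The capacity region $\mathcal R$ is the closed set of achievable triples.

Each condition involves a single output, so $\mathcal R$ depends only on the three marginal channels.

**Definition 2.** The free rate $\Phi$ is the largest $R_{12}$ among the points of $\mathcal R$ that maximize $R_{23}$. The free rate $\Psi$ is the largest $R_{23}$ among the points that maximize $R_{12}$.

We write $k_{\rm ab}$ and $k_{\rm nil}$ for the largest orders of an abelian and of a nilpotent subgroup of $G$. We write $q_{\rm ab}$ and $q_{\rm nil}$ for the largest orders of an abelian and of a nilpotent quotient. Thus $q_{\rm ab}=|G/[G,G]|$ and $q_{\rm nil}=|G/N|$, where $N$ is the last term of the lower central series.

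A finite nilpotent group is the direct product of its Sylow subgroups. Hence, if the Sylow subgroups of $G$ are abelian,
$$k_{\rm ab}=k_{\rm nil}\qquad\text{and}\qquad q_{\rm ab}=q_{\rm nil}.\tag{1}$$

## III. The Free Rate Between Users 1 and 2

### A. Principle of the Scheme

User 1 signals inside a subgroup $L\le G^m$. User 2 chooses a right coset of $L$ and sends a uniform element of it. The product is uniform on the same coset, whatever User 1 sends. User 3 therefore learns nothing about the key of User 1 and suffers no interference from it.

The randomness that User 2 must spend anyway, to hide $K_{23}$ from User 1, thus also hides $K_{12}$ from User 3. This costs nothing as long as $L$ is decodable over the weakest channel.

### B. Main Results

**Theorem 1.** *Let $G$ be any finite group, let $\sigma\in[0,1]$, and suppose that $0<\rho_1\le\rho_2$ and $\rho_1<\rho_3$. For pre-generated keys, the largest value of $R_{23}$ is $c_3-c_1$, and*
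$$C_{k_{\rm ab}}(\rho_1)\le\Phi\le C_{k_{\rm nil}}(\rho_1).$$
*In particular, $\Phi=C_{k_{\rm ab}}(\rho_1)$ if the Sylow subgroups of $G$ are abelian.*

The inner bound is proved in Appendix B and the outer bound in Appendix D. Maximizing $R_{23}$ forces the signal of User 2, given its key, to be decodable and nearly invariant under multiplication by the signal of User 1. This produces a decodable approximate subgroup of $G^n$.

A commutator is trivial at every coordinate where one of its entries is trivial. Long commutators of suitable codewords are therefore trivial on so many coordinates that decodability leaves them almost no entropy. This forces nilpotence at a typical coordinate.

### C. Special Case and Examples

**Corollary 1.** *Let $G$ be abelian, let $0<\rho_1\le\rho_2\le\rho_3$, and let $\rho_1<\rho_3$. The pairs $(R_{12},R_{23})$ achievable with pre-generated keys are exactly the nonnegative pairs with*
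$$R_{12}\le c_2,\qquad R_{23}\le c_3-c_1,\qquad R_{12}+R_{23}\le c_3.$$

*Proof.* See Appendix E. ∎

**Example 1.** In [1, Example 2] with $p_2\le p_3<p_1<1/2$, Theorem 1 gives
$$\Phi=1-h(p_1).$$
The bounds in [1] give only $0\le\Phi\le1-h(p_2)$. In [1, Example 3], the noise of User 1 is the sum of three independent noises. For the parameters $(0.01,0.02,0.01)$ used there, the free rate of the pre-generated scheme is about $0.762$ bit.

**Remark 1.** Under the assumptions of Theorem 1, no choice of auxiliary variables in [1, Theorem 1] gives a positive free rate. In the notation of that theorem, put $Z=(S_{13},S_{23})$. Its bound on $R_{23}$ is at most
$$I(S_{23};Y_3|S_{13})-I(S_{23};Y_1|S_{13})\le c_3-c_1-(1-\rho_1/\rho_3)I(S;Y_3|Z),$$
by the estimates of Appendix A with $n=1$. Its bound on $R_{12}$ is at most $I(S_{12};X_1)+I(S_{21};X_2)\le2H(S|Z)$. By (3), for every $\eta>0$ the resulting region satisfies a linear inequality
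$$R_{12}\le\eta+\kappa_\eta(c_3-c_1-R_{23}).$$
Its closed convex hull satisfies the same inequality.

**Remark 2.** Feedback can remove the dependence on $G$. Let $\rho_2=1$. Identify $G$ with $\mathbb Z_q$ as a set, and take the systematic code $L\le\mathbb Z_q^m$ of Lemma 3 for $W_1$.

On the information positions, User 1 sends key symbols and User 2 sends uniform symbols. On the other positions, User 1 sends the identity. User 2, having heard the first part of $S$, completes it to an element of a chosen coset $v+L$. Then $S$ is uniform on that coset and independent of the input of User 1. The analysis in Appendix B gives $(c_1,0,c_3-c_1)$ for every $G$. This violates the outer bound of Theorem 1 whenever $G$ is not nilpotent.

## IV. The Free Rate Between Users 2 and 3

### A. Main Results

We now let Users 1 and 2 operate at full rate and ask what remains for User 3.

**Theorem 2.** *Let $G$ be any finite group, let $\sigma=0$, and suppose that $\rho_1<\rho_2<\rho_3$. For pre-generated keys, the largest value of $R_{12}$ is $\rho_2\log q$, and*
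$$(\rho_3-\rho_2)\log q_{\rm ab}\le\Psi\le(\rho_3-\rho_2)\log q_{\rm nil}.$$
*In particular, $\Psi=(\rho_3-\rho_2)\log q_{\rm ab}$ if the Sylow subgroups of $G$ are abelian, and $\Psi=0$ if $G=[G,G]$.*

The inner bound is proved in Appendix B and the outer bound in Appendix E. At full rate, the signal of User 1 looks uniform on small random sets of coordinates. Commutators of such signals fill out almost all of $N^n$. A jamming signal that hides them must then randomize $N$ on almost every received coordinate, so only $G/N$ can carry a key to User 3.

### B. An Example with Sixty Symbols

**Example 2.** Consider erasure noise with $0<\rho_1<\rho_2<\rho_3$. The following groups have order 60 and abelian Sylow subgroups. They all have the same largest $R_{12}$ and the same largest $R_{23}$. By (1), their free rates are exactly as follows.

| $G$ | $\Phi/\rho_1$ | $\Psi/(\rho_3-\rho_2)$ |
|---|---|---|
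| $\mathbb Z_{60}$ | $\log60$ | $\log60$ |
| dihedral of order 60 | $\log30$ | $\log4$ |
| $A_4\times\mathbb Z_5$ | $\log20$ | $\log15$ |
| $A_5$ | $\log5$ | $0$ |

The two middle groups are ranked in opposite orders by the two free rates. Their capacity regions are therefore not nested.

## Appendix A: Notation and Two Properties of the Noise

A random set of density $t$ contains each index independently with probability $t$, and is independent of all other variables unless stated otherwise. We write $g_T$ for the restriction of $g\in G^n$ to $T$. For $\Gamma\subseteq G^n$, put $\Gamma_T=\{g_T:g\in\Gamma\}$, and let $\Gamma^{(k)}$ be the set of products of $k$ elements of $\Gamma$. Commutators are left-normed: $[x_1,\dots,x_m]=[[x_1,\dots,x_{m-1}],x_m]$.

Let $Q_\rho$ be the output law of $W_\rho$ for an input uniform on $G$. For $X\in G^n$ and side information $M$, define
$$\Delta_{X|M}(\rho)=C_q(\rho)-\tfrac1nI(X;W_\rho X|M)=\tfrac1nD(P_{W_\rho X|M}\,\|\,Q_\rho^n\,|\,P_M).$$
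We omit $M$ when it is constant. In the remaining appendices, $S$ and $Y_j$ denote sequences.

**Lemma 1.** *Fix $0\le\rho<\rho'\le1$.*

*(a) $\Delta_{X|M}(\rho)\le(\rho/\rho')\Delta_{X|M}(\rho')$.*

*(b) If $I(X;W_{\rho'}X|M)-I(X;W_\rho X|M)=o(n)$, then $H(X|W_\rho X,M)=o(n)$.*

*Proof.* Put $Y=W_{\rho'}X$ and $\theta=\rho/\rho'$. The sequence $W_\rho X=W_\theta Y$ can be generated from $(T,Y_T)$, where $T$ has density $\theta$.

For a product reference law, the chain rule and convexity give
$$\mathbb E_TD(P_{Y_T}\|Q_{\rho'}^T)\le\theta D(P_Y\|Q_{\rho'}^n).$$
Data processing and averaging over $M$ prove (a).

The difference in (b) is at least
$$I(X;Y|Y_T,T,M)\ge(1-\theta)\sum_iI(X_i;Y_i|Y_{\ne i},M).\tag{2}$$
This follows from the chain rule, since conditioning on further outputs only decreases $I(X_i;Y_i|\cdot)$.

The mutual information $I(\mu,W_{\rho'})$ vanishes only when $\mu$ is a point mass. By compactness, for every $\eta>0$ there is a constant $\kappa$ such that
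$$H(\mu)\le\eta+\kappa I(\mu,W_{\rho'})\quad\text{for all }\mu.\tag{3}$$
Hence $H(X|Y,M)\le\sum_iH(X_i|Y_{\ne i},M)=o(n)$. Adding the difference in (b) gives $H(X|W_\rho X,M)=o(n)$. ∎

## Appendix B: Proof of the Inner Bounds in Theorems 1 and 2

### Encoding, reliability and security

**Lemma 2.** *Let $\rho_1\le\rho_3$, and let $\ell$ be uniform on a subgroup $L\le G^m$. Then*
$$\big(c_2-\Delta_\ell(\rho_2),\ 0,\ \Delta_\ell(\rho_3)-\Delta_\ell(\rho_1)\big)\in\mathcal R.$$

*Proof.* Treat $m$ channel uses as one. User 1 uses input alphabet $L$. User 2 chooses $v\in G^m$ and sends $\ell v$, with a fresh $\ell$ each time.

For every $a\in L$, the product $a\ell v$ has the law of $\ell v$. The sequence of products is therefore independent of $V_1$, even jointly with $K_{23}$. In particular, $K_{12}$ is perfectly secret from User 3.

User 2 removes its own input and sees that of User 1 through $W_2$. An ordinary channel code gives the rate $I(\ell;W_2\ell)/m=c_2-\Delta_\ell(\rho_2)$.

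User 2 faces a memoryless wiretap channel from $v$, with legitimate output $W_3(\ell v)$ and eavesdropper output $W_1(\ell v)$. For any input law, the difference of the two mutual informations is achievable with strong secrecy [18]. For uniform $v$ we have $I(v;W_\rho(\ell v))=m\Delta_\ell(\rho)$, which gives the stated rate. ∎

### Code construction

**Lemma 3.** *Let $F$ be an abelian group of order $k\ge2$, identified with a subset of the input alphabet, and let $0<\rho\le1$. There are systematic subgroups $L\le F^m$ such that $\frac1m\log|L|\to C_k(\rho)$ and $H(\ell|W_\rho\ell)=o(m)$ for $\ell$ uniform on $L$.*

*Proof.* Put $b=(1-\rho)\sigma/q$. In nats,
$$C_k=(\rho+b)\ln(\rho+b)+(k-1)b\ln b-(\rho+kb)\ln(b+\rho/k).$$
Its derivative with respect to $\ln k$ is $\rho-kb\ln(1+\rho/(kb))$, read as $\rho$ when $b=0$. This is nonincreasing in $k$. Since $C_1=0$, the ratio $C_k/\log k$ is nonincreasing.

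Let $r/m$ tend to a number slightly above $1-C_k/\log k$. Take
$$L=\{(x,\mathbf Mx):x\in F^{m-r}\},$$
where $\mathbf M$ is a uniform $r\times(m-r)$ matrix over $\mathbb Z_k$. If the entries of $d\in F^m$ generate a subgroup $F'\ne0$, then $\Pr[d\in L]\le|F'|^{-r}$.

Send a uniform $x\in F^m$, reveal $x+L$, and decode by joint typicality. For each $F'$, the number of competitors in $x+F'^m$ is at most
$$2^{m(\log|F'|-C_{|F'|}+o(1))}.$$
Since $C_{|F'|}/\log|F'|\ge C_k/\log k$, the union bound shows that the error probability vanishes. Fano's inequality and translation symmetry give $H(\ell|W_\rho\ell)=o(m)$ for some $L$. Finally, let $r/m$ decrease to $1-C_k/\log k$. ∎

### Evaluation of the rates

For Theorem 1, apply Lemma 3 to a largest abelian subgroup of $G$, with $\rho=\rho_1$. For all $\rho'\ge\rho_1$,
$$I(\ell;W_{\rho'}\ell)=mC_{k_{\rm ab}}(\rho_1)+o(m).$$
Lemma 2 gives the point $(C_{k_{\rm ab}}(\rho_1),0,c_3-c_1)$.

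For Theorem 2, apply Lemma 3 to the erasure channel on $G/[G,G]$, with $\rho=\rho_2$. Let $L$ be the preimage in $G^m$ of the resulting code. If the quotient is trivial, take $L=G^m$. For $\rho'\ge\rho_2$,
$$\tfrac1mI(\ell;W_{\rho'}\ell)\to\rho'\log(q/q_{\rm ab})+\rho_2\log q_{\rm ab}.$$
Thus $\Delta_\ell(\rho_1)\le\Delta_\ell(\rho_2)\to0$ and $\Delta_\ell(\rho_3)\to(\rho_3-\rho_2)\log q_{\rm ab}$. Lemma 2 gives the required point. ∎

## Appendix C: From Masking to an Approximate Subgroup

We use the following result of Tao [13, Lemma 4.3 and Theorems 4.6 and 5.2]. Let $\Lambda\ge2$, and let $E$ be a finite subset of a group with at least $|E|^3/\Lambda$ solutions of $g_1^{-1}g_2=g_3^{-1}g_4$. Then there are a set $\Gamma=\Gamma^{-1}$ and an element $y$ such that
$$|\Gamma^{(k)}|\le\Lambda^{O(k)}|\Gamma|,\qquad|\Gamma|\le\Lambda^{O(1)}|E|,\qquad|E\cap y\Gamma|\ge\Lambda^{-O(1)}|E|.\tag{4}$$
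The implied constants are absolute.

**Lemma 4.** *Let $A,B\in G^n$ be independent, with $I(A;AB)=o(n)$. Let $\Pr[A\in\mathcal A]$ and $\Pr[B\in\mathcal B]$ be bounded away from zero. Then there are $\Gamma=\Gamma^{-1}\subseteq G^n$, elements $x,y\in G^n$, and a set $\Sigma\subseteq y\Gamma$ with the following properties.*

*(a) $|\Gamma^{(k)}|\le2^{o(n)}|\Gamma|$ for every fixed $k$, and $|\Sigma|\ge2^{-o(n)}|\Gamma|$.*

*(b) $\Pr[A\in\mathcal A\cap x\Gamma]\ge2^{-o(n)}$.*

*(c) Every random variable $U$ on $\Sigma$ can be coupled with some $B'$ so that $B'\in\mathcal B$, $UB'\in\mathcal B$ and $I(U;B')=o(n)$.*

*Proof.* Conditioning on $B\in\mathcal B$ preserves $I(A;AB)=o(n)$, because revealing the indicator of this event adds at most one bit. So assume that $B\in\mathcal B$ always.

Put $f=\sqrt{P_B}$ and $f'=\sqrt{P_{AB}}$, and define $(gf)(b)=f(g^{-1}b)$. These are unit vectors in $\ell^2(G^n)$. Jensen's inequality gives
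$$\langle af,f'\rangle\ge2^{-D(P_{aB}\|P_{AB})/2}.$$
The divergence has mean $I(A;AB)$. Hence there is $\alpha_0=2^{-o(n)}$ such that $\langle Af,f'\rangle\ge\alpha_0$ with probability tending to one. Let $\mu_0$ be the law of $A$ conditioned on this event and on $A\in\mathcal A$.

*Iteration.* Put $\alpha_{j+1}=\alpha_j^2/2$ and $\tau_j=\alpha_j/(1+n\ln q)$. Suppose that all $gf$, for $g$ in the support of $\mu_j$, have inner product at least $\alpha_j$ with one fixed unit vector. Let $\lambda_j$ be the law of $g^{-1}g'$, where $g,g'$ are independent with law $\mu_j$. Then
$$\mathbb E\langle g^{-1}g'f,f\rangle=\|\mathbb E\,gf\|^2\ge\alpha_j^2.$$
Therefore $\lambda_j$ gives mass at least $\alpha_{j+1}$ to the set $\{h:\langle hf,f\rangle\ge\alpha_{j+1}\}$.

List this set in decreasing order of mass. By the bound on the harmonic sum, the $s$-th element has mass at least $\tau_{j+1}/s$ for some $s$. Let $E_{j+1}$ consist of the first $s$ elements, and let $\mu_{j+1}$ be uniform on it. Then
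$$\lambda_j\ge\tau_{j+1}\mu_{j+1},\tag{5}$$
and the iteration continues with the unit vector $f$.

*Stopping.* Let $J\to\infty$ slowly enough that $\prod_{j\le J+1}\tau_j=2^{-o(n)}$. Since $1\le|E_j|\le q^n$, some $j\in\{1,\dots,J\}$ has $|E_{j+1}|\le q^{n/J}|E_j|$. By (5), the number of solutions of $g_1^{-1}g_2=g_3^{-1}g_4$ in $E_j$ is
$$|E_j|^4\sum_h\lambda_j(h)^2\ge|E_j|^4\tau_{j+1}^2/|E_{j+1}|\ge2^{-o(n)}|E_j|^3.$$
Apply (4) and put $\Sigma=E_j\cap y\Gamma$. This proves (a).

If $\mu_{l+1}(z\Gamma)\ge\beta$, then (5) shows that $\mu_l(gz\Gamma)\ge\tau_{l+1}\beta$ for some $g$. Descending from $\mu_j$ to $\mu_0$ proves (b).

For (c), given $U=u$, draw $B'$ from
$$p_u(b)=\frac{f(b)f(ub)}{\langle uf,f\rangle}.$$
Both $B'$ and $uB'$ lie in $\mathcal B$, and
$$D(p_u\|P_B)+D(p_u\|P_{u^{-1}B})=-2\log\langle uf,f\rangle\le-2\log\alpha_j.$$
Hence $I(U;B')\le\mathbb E\,D(p_U\|P_B)=o(n)$. ∎

## Appendix D: Proof of the Outer Bound in Theorem 1

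### Consequences of maximizing $R_{23}$

Write $K=K_{23}$. For both $X=S$ and $X=B$, we have
$$I(K;W_3X)\ge nR_{23}-o(n),\qquad I(K;W_1X)=o(1).$$
For $X=S$ these are the reliability and secrecy conditions. For $X=B$, condition on $A$, which is independent of $(K,B)$. Subtracting and expanding gives
$$R_{23}\le c_3-c_1-\big[\Delta_X(\rho_3)-\Delta_X(\rho_1)\big]-\tfrac1n\big[I(X;W_3X|K)-I(X;W_1X|K)\big]+o(1).$$
Both brackets are nonnegative, so $R_{23}\le c_3-c_1$.

Suppose that equality holds. Lemma 1 gives $\Delta_X(\rho_1)\to0$ and $H(X|W_1X,K)=o(n)$. Together with $I(K;W_1X)=o(1)$, these imply $H(X|K)=nc_1+o(n)$ for both choices of $X$. Therefore
$$I(A;AB|K)=H(S|K)-H(B|K)=o(n),\qquad H(B|W_1B,K)=o(n).\tag{6}$$

Moreover, $H(S|Y_3)\le H(K|Y_3)+H(S|Y_3,K)=o(n)$. Reliability and data processing give $H(K_{12}|A)+H(K_{21}|B)=o(n)$. Since $(A,S)$ determines $B$, secrecy yields
$$nR_{12}\le H(K_{12},K_{21}|Y_3)+o(n)\le H(K_{12},K_{21}|S)+o(n)\le H(A)+o(n).$$

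Fix a value of $K$ for which both quantities in (6) are $o(n)$. This does not change the law of $A$ or its independence from $B$. The theorem now follows from the next proposition with $\rho=\rho_1$.

### The nilpotent subgroup bound

**Proposition 1.** *Let $0<\rho<1$, and let $A,B\in G^n$ be independent. If $I(A;AB)=o(n)$ and $H(B|W_\rho B)=o(n)$, then $H(A)\le nC_{k_{\rm nil}}(\rho)+o(n)$.*

*Proof.* Pass to a subsequence on which $H(A)/n$ converges to a positive limit, and let $R>0$ be smaller than that limit. We show that $R\le C_{k_{\rm nil}}(\rho)$.

*Step 1: a decodable approximate subgroup.* Put $\mathcal A=\{a:P_A(a)\le2^{-nR}\}$. Its complement has at most $2^{nR}$ elements, so
$$H(A)\le1+nR+\Pr[A\in\mathcal A]\,n\log q.$$
Thus $\Pr[A\in\mathcal A]$ is bounded away from zero.

Choose a positive $\gamma=o(1)$ with $H(B|W_\rho B)\le\gamma^3n$. For each output, list the words of posterior probability at least $2^{-\gamma n}$. Each list has at most $2^{\gamma n}$ words. By Markov's inequality, the list misses $B$ with probability at most $\gamma^2$.

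Let $\mathcal B$ be the set of words that, when sent, are missed with probability at most $\gamma$. Then $\Pr[B\in\mathcal B]\ge1-\gamma$. By the list form of Fano's inequality, *every* random variable $X$ on $\mathcal B$ satisfies
$$H(X|W_\rho X)\le1+\gamma n+\gamma n\log q.$$

Apply Lemma 4. Part (b) gives $\log|\Gamma|\ge nR-o(n)$. For $U$ uniform on $\Sigma$, part (c) gives
$$H(U|W_\rho U)\le I(U;B')+H\big(UB'\,|\,W_\rho(UB')\big)=o(n).$$
Replace $U$ by $y^{-1}U$. We now have
$$U\in\Gamma,\qquad H(U)\ge\log|\Gamma|-o(n),\qquad H(U|W_\rho U)=o(n).\tag{7}$$

For every set $T$ of coordinates,
$$|\Gamma_T|\cdot|\{g\in\Gamma^{(k)}:g_T=1\}|\le|\Gamma^{(k+1)}|.$$
If $T$ is random of density at least $\rho$, then $W_\rho U$ can be generated from $(T,U_T)$. So (7) gives $H(U_T|T)\ge\log|\Gamma|-o(n)$. Hence, for every fixed even $k$,
$$\mathbb E\log|\{g\in\Gamma^{(k)}:g_T=1\}|=o(n).\tag{8}$$

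*Step 2: a commutator of small entropy.* Fix $t\in(0,1)$ and $m\ge2$ with $(1-t)^m\le1-\rho$. Let $T_0,\dots,T_m$ be independent random sets of density $t$.

Independently for $j=1,\dots,m$, draw a copy $\tilde U^j$ of $U$. Then draw $U^j$ from the law of $U$ conditioned on agreeing with $\tilde U^j$ on $T_j$. Put
$$w=\big[(\tilde U^1)^{-1}U^1,\dots,(\tilde U^m)^{-1}U^m\big].$$
This word lies in $\Gamma^{(k)}$ for an even $k$ depending only on $m$. It is trivial on $T_1\cup\dots\cup T_m$, which has density at least $\rho$. By (8), $H(w|T_1,\dots,T_m)=o(n)$.

Let $T_0^{<i}=T_0\cap\{1,\dots,i-1\}$. Let $\mathcal F_i$ consist of $T_0^{<i}$, the sets $T_1,\dots,T_m$, all the $\tilde U^j$, and the restrictions of all the $U^j$ to $T_0^{<i}$. The chain rule applied to $w_{T_0}$ gives
$$t\sum_iH(w_i|\mathcal F_i)\le H(w|T_1,\dots,T_m)=o(n).\tag{9}$$

*Step 3: local nilpotence.* Given $\mathcal F_i$, the symbols $U_i^1,\dots,U_i^m$ are independent. The law $\mu_{ij}$ of $U_i^j$ is the posterior of $U_i$ given the values of $U^j$ on $T_j\cup T_0^{<i}$. Fix $\eta>0$ and put
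$$Z_{ij}=\{(\tilde U_i^j)^{-1}g:\mu_{ij}(g)\ge\eta\}\subseteq G.$$
Given $T_0^{<i}$, the sets $Z_{i1},\dots,Z_{im}$ are independent and identically distributed.

Suppose that they all equal a set $Z$ with $|Z|>k_{\rm nil}$. The group generated by $Z$ is not nilpotent. Therefore $[z_1,\dots,z_m]\ne1$ for some $z_1,\dots,z_m\in Z$. Indeed, if all these commutators were trivial, those of length $m-1$ would be central, and induction modulo the center would prove nilpotence.

On the other hand, $[z_1,\dots,z_1]=1$. So $w_i$ takes two different values, each with conditional probability at least $\eta^m$. Its conditional entropy on this event is then at least $\eta^m$.

Let $i$ be uniform on $\{1,\dots,n\}$. For each such $Z$, Jensen's inequality and (9) give
$$\Pr[Z_{i1}=Z]^m\le\Pr[Z_{i1}=\dots=Z_{im}=Z]\to0.$$
There are finitely many sets $Z$. Thus, with probability tending to one, $\mu_{i1}$ has mass at most $q\eta$ outside a set of at most $k_{\rm nil}$ symbols. By continuity,
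$$\mathbb E\,I(\mu_{i1},W_\rho)\le C_{k_{\rm nil}}(\rho)+\omega(\eta)+o(1),$$
where $\omega(\eta)\to0$ as $\eta\to0$.

*Step 4: the rate.* Put $T=T_0\cup T_1$. By (7), memorylessness, and concavity of mutual information in the input law,
$$\begin{aligned}
nR-o(n)&\le H(U_T|T)+I(U;W_\rho U|U_T,T)+H(U|W_\rho U)\\
&\le2tn\log q+\sum_iI(U_i;W_\rho U_i|U_T,T)+o(n)\\
&\le n\big(2t\log q+C_{k_{\rm nil}}(\rho)+\omega(\eta)\big)+o(n).
\end{aligned}$$
Let $n\to\infty$, then $\eta\to0$, and then $t\to0$. ∎

## Appendix E: Proof of the Outer Bound in Theorem 2 and of Corollary 1

### Consequences of maximizing $R_{12}$

For now allow any $\sigma$, and let $\rho_1\le\rho_2\le\rho_3$ with $\rho_2>0$. Since $W_2S$ is a degraded version of $Y_3$, secrecy gives
$$\begin{aligned}
I(A;W_2A)\le I(S;W_2S)&=I(S;W_2S|K_{12},K_{21})+o(1)\\
&\le I(A;W_2A|K_{12})+I(B;W_2B|K_{21})+o(1).
\end{aligned}$$
The last step uses the conditional independence of $A$ and $B$.

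Put $\delta=\Delta_{B|K_{21}}(\rho_2)$. By Fano's inequality, the preceding display and Lemma 1(a),
$$H(K_{12})\le I(K_{12};W_2A)+o(n)\le n(c_2-\delta)+o(n),$$
$$H(K_{21})\le I(K_{21};W_1B)+o(n)\le n(\rho_1/\rho_2)\delta+o(n).$$
Thus $R_{12}\le c_2$.

Suppose that $\rho_1<\rho_2$ and $R_{12}=c_2$. Then $\delta\to0$, so $I(K_{12};W_2A)=nc_2-o(n)$. This forces $\Delta_A(\rho_2)\to0$ and $I(A;W_2A|K_{12})=o(n)$. Lemma 1(b), with $\rho=0$, gives $H(A|K_{12})=o(n)$. Writing $K=K_{23}$, we obtain
$$\Delta_A(\rho_2)\to0,\qquad I(A;Y_3|K)\le H(A|K_{12})+I(K_{12};Y_3)+H(K|Y_3)=o(n).\tag{10}$$

### The nilpotent quotient bound

A bar denotes coordinatewise reduction modulo $N$. Fix $r\ge3$ large enough that the commutators of length $r-1$ in $G$ generate $N$.

**Proposition 2.** *Let $A,B\in G^n$ be independent, with $I(A;AB)=o(n)$. Let $P_1,\dots,P_r$ partition the coordinates. Suppose that $H(A_P)=|P|\log q-o(n)$ for every $P=P_j\cup P_l$ with $j\ne l$. Then $H(B|\bar B)=n\log|N|-o(n)$.*

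*Proof.* Suppose instead that $H(B|\bar B)\le n(\log|N|-2\eta)$ along a subsequence, for some $\eta>0$. By Markov's inequality, the set
$$\mathcal B=\{b:P_{B|\bar B}(b|\bar b)\ge2^{-n(\log|N|-\eta)}\}$$
has probability bounded away from zero. Each coset of $N^n$ contains at most $2^{n(\log|N|-\eta)}$ of its elements.

For each of the finitely many sets $P$, the variable $\log(q^{|P|}P_{A_P}(A_P))$ has mean $o(n)$, and its negative part has mean at most one. Hence, for some $\gamma=o(1)$, the set
$$\mathcal A=\{a:P_{A_P}(a_P)\le2^{\gamma n}q^{-|P|}\text{ for all these }P\}$$
has probability tending to one. Apply Lemma 4. Part (b) gives $|\Gamma_P|\ge2^{-o(n)}q^{|P|}$.

Consequently, for $j\ne l$, some elements of $\Gamma$ agree on $P_l$ and have at least $2^{-o(n)}q^{|P_j|}$ distinct restrictions to $P_j$. Keep one element for each restriction, and multiply a uniformly chosen one on the left by the inverse of a fixed one. We obtain a random $u^{jl}\in\Gamma^{(2)}$ that is trivial on $P_l$. Its restriction to $P_j$ has divergence $o(n)$ from the uniform law.

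Form the commutator of independent variables $u^{jl}$ over all $l\ne j$. Let $w^j$ be the product of $s$ independent copies of this commutator. Then $w^j$ lies in $N^n$ and is trivial outside $P_j$.

Let $\pi_s$ be the law of the same word in independent uniform elements of $G$. By data processing, the restriction of $w^j$ to $P_j$ has divergence $o(n)$ from the product law $\pi_s^{P_j}$. The support of $\pi_1$ contains the identity and generates $N$, so $\pi_s$ converges to the uniform law on $N$. Fix $s$ with $\max\pi_s\le2^{\eta/2}/|N|$. Then
$$H(w^j)\ge|P_j|(\log|N|-\eta/2)-o(n).$$
Taking the product $w^1\cdots w^r$ of independent such words shows that, for a fixed $k$,
$$|\Gamma^{(k)}\cap N^n|\ge2^{n(\log|N|-\eta/2)-o(n)}.$$

Now $|\bar\Gamma|\cdot|\Gamma^{(k)}\cap N^n|\le|\Gamma^{(k+1)}|$, and $\Sigma$ meets at most $|\bar\Gamma|$ cosets of $N^n$. By Lemma 4(a), some coset contains at least $2^{n(\log|N|-\eta/2)-o(n)}$ elements of $\Sigma$.

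Let $U$ be uniform on these elements, and take $B'$ from Lemma 4(c). Given $B'$, the word $UB'$ lies in $\mathcal B$ and in a single coset of $N^n$. Hence
$$H(U)=I(U;B')+H(UB'|B')\le n(\log|N|-\eta)+o(n).$$
This is a contradiction. ∎

### Completion of the proof of Theorem 2

Let $\sigma=0$, so that $Y_3=(T,S_T)$ with $T$ of density $\rho_3$. Increase $r$ so that $2/r\le\rho_2$, and assign each element of $T$ independently and uniformly to one of $r$ parts.

The union $P$ of two parts has density at most $\rho_2$. By (10) and Lemma 1(a),
$$\mathbb E\big[|P|\log q-H(A_P)\big]=o(n),\qquad I(A_T;A_TB_T|K,T)=o(n).$$
By Markov's inequality, the hypotheses of Proposition 2 hold for $(A_T,B_T)$, with uniform error terms, outside a set of values of $K$, $T$ and the partition whose probability tends to zero. Applying the proposition to the worst remaining value for each $n$ gives
$$H(B_T|\bar B_T,K,T)\ge\rho_3n\log|N|-o(n).$$

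The set $T$ contains a random set of density $\rho_2$. So $\Delta_A(\rho_2)\to0$ also gives $H(\bar A_T|T)\ge\rho_2n\log q_{\rm nil}-o(n)$. Therefore
$$\begin{aligned}
H(S_T|K,T)&\ge H(\bar S_T|B,K,T)+H(S_T|\bar S_T,A,K,T)\\
&=H(\bar A_T|T)+H(B_T|\bar B_T,K,T)\\
&\ge\rho_2n\log q_{\rm nil}+\rho_3n\log|N|-o(n).
\end{aligned}$$
Finally,
$$nR_{23}\le I(K;Y_3)+o(n)\le\rho_3n\log q-H(S_T|K,T)+o(n).$$
Since $q=|N|\,q_{\rm nil}$, this proves $R_{23}\le(\rho_3-\rho_2)\log q_{\rm nil}$. ∎

### Proof of Corollary 1

The two individual bounds have been proved above. Since $Y_1$ and $Y_2$ may be taken to be degraded versions of $Y_3$, the pair $(K_{12},K_{21})$ has entropy $o(n)$ given either $(V_1,Y_3)$ or $(V_2,Y_3)$. Secrecy then gives
$$nR_{12}\le I(V_1;V_2|Y_3)+o(n)\le I(V_1;Y_3|V_2)+o(n).$$
Adding $nR_{23}\le I(V_2;Y_3)+o(n)$ proves $R_{12}+R_{23}\le c_3$.

Lemmas 2 and 3, with $F=G$ and $\rho=\rho_1$ or $\rho=\rho_2$, achieve the corners $(c_1,c_3-c_1)$ and $(c_2,c_3-c_2)$. Time sharing gives the rest of the region. ∎
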